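# When Is Error Symmetry Needed for Robust Variable Selection? A Sharp Threshold at $d=n/2$ over Separated Fixed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract** Signed-rank methods for variable selection assume symmetric errors. With few covariates the assumption can be avoided, because skewness of i.i.d. errors only moves the intercept. We determine how far this remains true when the number $d$ of covariates is proportional to the sample size $n$. The design is fixed and no sparsity is assumed. We require that a covariate of interest be *separated*: it must differ from every affine combination of the others, by a fixed amount, on a fixed fraction of the rows. If $d\le\kappa n$ with $\kappa<1/2$, the rows of every design can be paired so that separation survives differencing. A trimmed signed-rank procedure then estimates each separated coefficient at the $\sqrt n$ rate under any i.i.d. error law, with finite-sample confidence intervals. For every $\kappa>1/2$ there are separated designs on which no method can tell an inactive covariate with symmetric errors from an active covariate with skewed errors. We obtain the worst-case minimax rates on both sides of the threshold, for small gross-error neighborhoods and for moment classes. The general procedure is combinatorial. For well-spread designs, two linear programs per coefficient suffice once the pairing is given.

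**Keywords** Asymmetric errors • Signed-rank norm • Fixed design • Incidental parameters • Stable laws • Minimax rate

## 1 Introduction

Abebe and Bindele (2016) proposed the weighted signed-rank Lasso for selecting variables in the presence of heavy tails, outliers and leverage points. They named error symmetry as a limitation of the method and raised the problem of a diverging number of predictors. This paper shows that the two issues are linked, and finds the dimension at which symmetry stops being a convenience and becomes a necessity.

In fixed dimension, slopes can be estimated robustly whether or not the errors are symmetric (Jaeckel 1972; Carroll and Welsh 1988). Huber (1973) observed that asymmetry produces a bias in M-estimators as the dimension grows; see also Mammen (1989). When $d$ is proportional to $n$, much of the theory uses random designs, whose own symmetry removes this bias (El Karoui et al. 2013). For fixed designs, Lei et al. (2018) prove asymptotic normality around the mean of the estimator, for strongly convex losses and light tails. They use error symmetry to identify that mean with the true coefficient.

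A second line of work gives permutation tests that are valid under exchangeable errors (Lei and Bickel 2021; Guan 2024; Wen et al. 2025). The test of Wen et al. (2025) needs fewer than $n/2$ covariates. Under a moment of order $q\in(1,2]$ it detects coefficients of order $n^{-(1-1/q)}$, the least squares rate. They show that this is essentially optimal in a model without the separation condition used here. To our knowledge, it was not known whether skewed heavy-tailed errors permit the $\sqrt n$ rate on general separated designs of proportional dimension. Nor was it known whether $n/2$ is a barrier for all methods.

We answer both questions. Below $n/2$, a new theorem on matchings (Theorem 1) reduces every separated design to a problem with symmetric errors, which we solve at the $\sqrt n$ rate (Theorem 2). Above $n/2$, skewness can be exactly confounded with a slope (Theorem 3). In the worst case over designs, a small fraction $\epsilon$ of i.i.d. gross errors therefore costs nothing in rate below the threshold. Above it, the cost is an irreducible error of order $\epsilon$ (Theorem 4).

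We work with the model

$$y_i=\mu+x_i'\beta_0+e_i,\qquad 1\le i\le n, \tag{1}$$

where the $n\times d$ matrix $X$ with rows $x_i'$ is fixed, and $\mu\in\mathbb R$ and $\beta_0\in\mathbb R^d$ are unrestricted. A *matching* $M$ is a set of disjoint pairs of rows. We write $\nabla_Mw$ for the vector of within-pair differences of $w$, with each pair taken in a fixed order.

Our estimator is applied either to (1) or to its differenced form, so we define it for a generic regression $u=A\theta_0+\xi$ with $m$ rows. Let $a(i)=\varphi^+(i/(m+1))$, where $\varphi^+:(0,1)\to[0,1]$ is non-decreasing and $\varphi^+(1/2)\ge1/2$. Wilcoxon and sign scores both qualify. With $|r|_{(1)}\le\dots\le|r|_{(m)}$ the ordered absolute entries of $r$, put

$$D_l(r)=\sum_{i=1}^{m-l}a(i)|r|_{(i)},\qquad \sigma_l(u)=\min_\theta D_l(u-A\theta).$$

Fix a coordinate $j$ and an integer $k\ge1$, and define

$$J_l(u)=\{\theta_j:\ D_{3k+l}(u-A\theta)\le\sigma_{3k-l}(u)\},\qquad 0\le l\le2k .$$

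The estimator and its measure of uncertainty are

$$T_j(u)=\frac1k\sum_{l=1}^k\frac{\inf J_l(u)+\sup J_l(u)}2,\qquad \omega_j(u)=\sup J_{2k}(u)-\inf J_{2k}(u). \tag{2}$$

*Remark 1.* The trimmed signed-rank dispersion $D_l$ is due to Hössjer (1994). The use of nested sets indexed by a number of deleted observations to obtain a stable statistic comes from differential privacy (Asi and Duchi 2020; Fang et al. 2022). Differencing to create symmetry is also an old device; see Theil (1950), Honoré and Powell (1994) and, for fixed-effect designs, Halkiewicz (2026). The difficulty here is to find a pairing that works for an arbitrary design.

## 2 Asymptotics

Let $\alpha,\delta\in(0,1/2)$. We use the following assumptions, of which the last two are alternatives.

$(I_1)$ Column $j$ is *$\alpha$-separated*: for every $c\in\mathbb R$ and every $\beta$ with $\beta_j=1$, we have $|x_i'\beta-c|\ge\alpha$ for at least $\alpha n$ indices $i$.

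$(I_2)$ The errors are independent and symmetric about zero.

$(I_3)$ The errors are exchangeable, and $d\le(1/2-\delta)n$.

*Remark 2.* Separation is necessary for resisting a positive fraction of arbitrarily placed outliers. If it fails, the data $y=0$ are explained both by $\beta_{0j}=0$ and by $\beta_{0j}=1/\alpha$, with errors bounded by one outside fewer than $\alpha n$ rows.

The condition places no bound on leverages. For example, let $d\le\kappa n$ with $\kappa<1$, and add independent standard normal noise to column $j$ of any design. After any $\lfloor\alpha n\rfloor$ rows are deleted, the squared distance of that column from the affine combinations of the others dominates a $\chi^2$ variable with $n-\lfloor\alpha n\rfloor-d$ degrees of freedom. Failure of $(I_1)$ would make one of these squared distances at most $\alpha^2n$. By a union bound, $(I_1)$ holds with probability tending to one when $\alpha$ is small.

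### 2.1 Consistency Below One Half

Our first result says that every subspace of less than half the ambient dimension has a single matching that detects all of its substantially non-constant vectors.

**Theorem 1.** *There exist $\rho\in(0,\alpha]$ and $n_0$, depending only on $(\alpha,\delta)$, with the following property. Let $n\ge n_0$ and let $W\subset\mathbb R^n$ be a subspace of dimension at most $(1/2-\delta)n$. Then there is a matching $M$ with $\lfloor n/2\rfloor$ pairs such that, for all $w\in W$,*

$$\min_{c\in\mathbb R}\#\{i:|w_i-c|\ge\alpha\}\ge\alpha n\quad\Longrightarrow\quad\#\{l:|(\nabla_Mw)_l|\ge\rho\}\ge\rho n .$$

All proofs are in the Appendix. The next theorem treats two settings.

* **Setting (a).** Assumption $(I_2)$ holds, $(u,A,\xi)=(y,(\mathbf 1,X),e)$ and $\rho=\alpha$.
* **Setting (b).** Assumption $(I_3)$ holds and $(u,A,\xi)=(\nabla_My,\nabla_MX,\nabla_Me)$, where $M$ and $\rho$ are given by Theorem 1 for the column space of $X$.

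In both, take $k=\lfloor\rho n/50\rfloor$, let $T_j$ be the estimator (2) of $\beta_{0j}$, and put $\hat s_j=n\omega_j/k$.

**Theorem 2.** *There are constants $c,C,n_0>0$, depending only on $\alpha$ in setting (a) and only on $(\alpha,\delta)$ in setting (b), such that the following hold for $n\ge n_0$ and every $j$ satisfying $(I_1)$.*

*(i) For $0<t\le k^2/n$,*
$$P\big(|T_j-\beta_{0j}|>\hat s_j\sqrt{t/n}\big)\le4e^{-t}.$$

*(ii) We have $\hat s_j\le C|\xi|_{(m-k)}$. If the errors are independent and $P(|e_i|>b)\le\rho/200$ for all $i$, then $|\xi|_{(m-k)}\le2b$ with probability at least $1-e^{-cn}$.*

*(iii) Changing any $h\le k$ responses changes $T_j$ by at most $\hat s_jh/n$, where $\hat s_j$ is computed from the unchanged data.*

Every distribution has a finite $b$ as in (ii). Thus, in setting (b), $T_j$ is $\sqrt n$-consistent for every fixed i.i.d. error law, and (i) gives a finite-sample confidence interval of length $O_P(n^{-1/2})$. No density, moment or symmetry is required.

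**Corollary 1.** *Suppose that all columns are $\alpha$-separated, that the errors are i.i.d. with a fixed law $F$, and that setting (a) or (b) applies. Select covariate $j$ when $|T_j|>\hat s_j\sqrt{2\log n/n}$. For large $n$, the probability of any false selection is at most $4/n$. There is a constant $C_F$, depending also on $(\alpha,\delta)$, such that the true model is selected with probability tending to one if every nonzero $|\beta_{0j}|$ exceeds $C_F\sqrt{\log n/n}$.*

Under these conditions, a refit on the selected covariates equals the corresponding oracle fit with probability tending to one.

### 2.2 Inconsistency Above One Half

Let $\mathscr X_n(\kappa,\alpha)$ be the set of designs with $n$ rows and at most $\kappa n$ columns, all of them $\alpha$-separated. For $\kappa>1/2$ put $\alpha_\kappa=\min(\kappa-1/2,\,1/4)/8$.

For $\vartheta\in\{0,1\}$, let $S_\vartheta$ be the stable variable with

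$$E\exp(\mathrm itS_\vartheta)=\exp\{-|t|-\mathrm i\,(2\vartheta/\pi)\,t\log|t|\}. \tag{3}$$

Thus $S_0$ is Cauchy and $S_1$ is totally skewed. Given $\sigma\ge0$ and $c>0$, let $F_\vartheta$ be the law of $\sigma N+cS_\vartheta$, where $N$ is an independent standard normal variable.

**Theorem 3.** *Let $1/2<\kappa<1$, $\alpha\le\alpha_\kappa$ and $n\ge n_0(\kappa)$. For all $\sigma\ge0$, $c>0$ and $\eta>0$ there are a design $X\in\mathscr X_n(\kappa,\alpha)$ and a prior on $(\mu,\beta_{02},\dots,\beta_{0d})$, supported on $\{\min_{j\ge2}\beta_{0j}\ge1\}$, with the following property. The marginal laws of $y$ under*

$$\beta_{01}=0,\quad e_i\overset{iid}\sim F_0\qquad\text{and under}\qquad\beta_{01}=\frac{2c\log2}{\pi},\quad e_i\overset{iid}\sim F_1$$

*are within $\eta$ in total variation.*

Every selection rule therefore errs with probability at least $(1-\eta)/2$ at some parameter value, although no nonzero coefficient is small. This holds even when the error law is known to be one of two given laws, and the data cannot reveal whether the errors are symmetric.

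*Remark 3.* If only the first column has to be separated, the design can be an ordinary panel. Some individuals are observed twice and have their own intercepts. The rest are observed three times and have their own intercepts and linear trends. The first covariate marks the middle observation of each triple.

### 2.3 Minimax Rates

For a class $\mathscr F$ of laws of i.i.d. errors, define

$$r_n(\mathscr F)=\sup_{X\in\mathscr X_n(\kappa,\alpha)}\ \inf\Big\{r:\ \text{some estimator }T\text{ has }\sup_{\mu,\beta_0,F\in\mathscr F}P(|T-\beta_{01}|>r)\le\tfrac14\Big\}.$$

Let $\mathscr G_\epsilon$ be the gross-error class of all laws $(1-\epsilon)N(0,1)+\epsilon H$, and let $\mathscr M_q$ be the class of laws with $E|e|^q\le1$. A superscript $s$ denotes the subclass of laws symmetric about zero.

**Theorem 4.** *Fix $\kappa\in(0,1)$ with $\kappa\ne1/2$, $q\in(1,2]$ and $\alpha\le1/3$. If $\kappa>1/2$, assume also that $\alpha\le\alpha_\kappa$. There is $\epsilon_0>0$ such that, for all large $n$ and all $0\le\epsilon\le\epsilon_0$, the following table gives $r_n(\mathscr F)$ up to factors depending only on $(\kappa,\alpha,q)$.*

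| Error class | $\kappa<1/2$ | $\kappa>1/2$ |
|---|---|---|
| $\mathscr G_\epsilon^s$ or $\mathscr M_q^s$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\mathscr G_\epsilon$ | $n^{-1/2}$ | $\epsilon+n^{-1/2}$ |
| $\mathscr M_q$ | $n^{-1/2}$ | $n^{-(1-1/q)}$ |

*Remark 4.* Above the threshold, i.i.d. contamination is in the worst case as harmful, in order, as adversarial replacement of $\epsilon n$ responses; compare Theorem 2(iii). The last entry of the table is attained by least squares, so no robust method improves on its worst-case rate there.

## 3 Some Practical Considerations

### 3.1 Choice of the Matching

The matching in Theorem 1 uses only $X$, and the same matching serves every coefficient. A uniformly random matching will not do in general.

To see this, give each of $0.4n$ rows its own dummy variable. On another $0.05n$ rows place the covariate of interest and $0.045n$ nuisance covariates, with independent normal entries. Set all other entries to zero. The argument of Remark 2 shows that the covariate of interest is separated. A random matching pairs about 40% of its rows with dummy rows, and those differences are absorbed by the dummies. About $0.03n$ relevant differences remain for $0.045n$ nuisance coefficients, so identification is lost.

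### 3.2 Computational Algorithm

Direct evaluation of (2) requires a search over subsets. This can be avoided under a stronger design condition, of the kind used by d'Orsi et al. (2021).

$(I_4)$ The matrix $(\mathbf 1,X)$ has full column rank, and $\|w\|_1\ge\gamma\sqrt n\|w\|_2$ on its column space, for some $\gamma>0$.

The procedure has three steps.

1. Form $(u,A)$ as in setting (a) or (b). In setting (b), apply Theorem 1 with $\alpha=\gamma^2/4$.
2. Compute the values of the two linear programs $Q_\pm=\min_\theta\{\|u-A\theta\|_1\pm\lambda\theta_j\}$.
3. Report $\tilde T_j=(Q_+-Q_-)/(2\lambda)$.

Let $v_j$ be the standard deviation of the least squares estimator of $\beta_{0j}$ under independent errors of unit variance.

**Proposition 1.** *Assume $(I_4)$ and either $(I_2)$ or $(I_3)$. There are $c,C,n_0>0$ depending only on $(\gamma,\delta)$, and a choice of $\lambda$ that does not use the responses, such that for $n\ge n_0$ and $t>0$,*

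$$P\big(|\tilde T_j-\beta_{0j}|>Cv_j\,|\xi|_{(m-\lfloor cm\rfloor)}\sqrt t\,\big)\le8e^{-t}.$$

Up to a constant, this is the normal-theory bound for least squares with the error standard deviation replaced by an error quantile.

## 4 Discussion

Over separated fixed designs, error symmetry can be dropped without loss of rate when $d/n$ stays below one half. For any larger ratio, dropping it can make consistent estimation and selection impossible, even for contaminated normal errors. In that range the limitation noted by Abebe and Bindele (2016) belongs to the problem and is shared by every method.

The negative result concerns the worst case over designs. We do not know whether it persists under $(I_4)$, and we have not settled the case $\kappa=1/2$. The positive results give rates with large constants. They do not give limit distributions or efficiency, and we have not analyzed the cost of constructing the matching.

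## Appendix

We first prove three lemmas and then the results of Sections 2 and 3. The Hoeffding, Chernoff, Azuma and bounded-difference inequalities are used in their standard forms (McDiarmid 1989).

### Proofs

**Lemma 1.** *Let $u=A\theta_0+\xi$ have $m\ge22k$ rows. Suppose that every $A\theta$ with $\theta_j=1$ has at least $11k$ entries of absolute value at least $\rho$. Then:*

*(a) $\omega_j(u)\le4m|\xi|_{(m-k)}/(k\rho)$.*

*(b) If $\tilde u$ differs from $u$ in at most $h\le k$ entries, then $|T_j(\tilde u)-T_j(u)|\le h\omega_j(u)/k$.*

*(c) If the law of $\xi$ is invariant under coordinatewise sign changes, then for real $0<h\le k$,*
$$P\big(|T_j(u)-\theta_{0j}|>h\omega_j(u)/k\big)\le4e^{-h^2/m}.$$

*Proof.* For an index set $I$ with $|I|>m/2$, the function $\|r_I\|=\sum_{i\le|I|}a(i)|r_I|_{(i)}$ is a norm on $\mathbb R^I$. Because the scores are non-decreasing, deleting an index does not increase it. Moreover, $D_l(r)=\min_{|I|=m-l}\|r_I\|$. Hence the minimum defining $\sigma_l$ is attained. Intersecting two optimal index sets gives

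$$D_{10k}(r-\tilde r)\le D_{5k}(r)+D_{5k}(\tilde r). \tag{4}$$

If $r$ and $\tilde r$ differ in at most $h$ entries, deleting those entries gives $D_{l+h}(r)\le D_l(\tilde r)$. Apply this to both sides of the inequality defining $J_l$. For $u,\tilde u$ differing in at most $h$ entries, we get

$$J_l(\tilde u)\subset J_{l+h}(u),\qquad l+h\le2k. \tag{5}$$

In particular the sets $J_l(u)$ increase with $l$. They are nonempty because $J_0(u)$ is.

(a) Let $\theta$ and $\tilde\theta$ satisfy the inequality defining $J_{2k}(u)$. By (4), $D_{10k}(A(\theta-\tilde\theta))\le2\sigma_k(u)$. Each of the $k$ terms with $m-11k<i\le m-10k$ in the left side is at least $\rho|\theta_j-\tilde\theta_j|/2$. Thus $\omega_j(u)\le4\sigma_k(u)/(k\rho)$. Finally, $\sigma_k(u)\le D_k(\xi)\le m|\xi|_{(m-k)}$.

(b) Put $b_l=\sup J_l(u)$ for $l\ge0$ and $b_l=\inf J_{2k}(u)$ for $l<0$. By (5), used in both directions,

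$$b_{l-h}\le\sup J_l(\tilde u)\le b_{l+h},\qquad1\le l\le k.$$

Each of the sums $\sum_{l=1}^k(b_{l+h}-b_l)$ and $\sum_{l=1}^k(b_l-b_{l-h})$ telescopes to $h$ differences, none larger than $\omega_j(u)$. The infima are treated in the same way, which proves (b).

(c) We have $T_j(u)=\theta_{0j}+T_j(\xi)$, $\omega_j(u)=\omega_j(\xi)$ and $T_j(-\xi)=-T_j(\xi)$. Condition on the absolute values of $\xi$ and regard its signs as uniform on $\{-1,1\}^m$. The set $B$ of sign vectors with $T_j\le0$ has probability at least $1/2$.

Let $f$ be the Hamming distance to $B$. The bounded-difference inequality gives

$$P(B)\,P(f>h)\le\exp\{-2(Ef)^2/m-2(h-Ef)_+^2/m\}\le e^{-h^2/m}.$$

When $f\le h$, part (b) gives $T_j(\xi)\le h\omega_j(\xi)/k$. The other tail is symmetric. ∎

The next lemma is an analogue, for matchings, of the leverage bound for D-optimal designs (Kiefer and Wolfowitz 1960). Its first step is the exchange argument used by Madan et al. (2019). A further exchange is needed for rows that are already matched.

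**Lemma 2.** *Let $V\subset\mathbb R^I$ be a subspace of dimension at most $p$. Suppose $m\ge p$ and $2m+2\le|I|$, and put $\Gamma=(m+1)/(m+1-p)$. There are a matching $M$ of $m$ pairs in $I$ and a matrix $R$, with rows of Euclidean norm at most $3\sqrt\Gamma$, such that $v-R\nabla_Mv$ is a constant vector for every $v\in V$.*

*Proof.* Write the elements of $V$ as $v_i=z_i'\theta$ with $z_i,\theta\in\mathbb R^p$. For $\lambda>0$ choose a matching $M$ of $m$ pairs that maximizes the determinant of

$$G_M=\lambda I_p+\sum_{\{i,j\}\in M}(z_i-z_j)(z_i-z_j)'.$$

Write $G=G_M$ and $\|z\|_*^2=z'G^{-1}z$. In a matching $\tilde M$ with $m+1$ pairs, the leverages $(z_i-z_j)'G_{\tilde M}^{-1}(z_i-z_j)$ sum to at most $p$. Deleting a pair of least leverage multiplies the determinant by at least $1/\Gamma$. Therefore

$$\det G_{\tilde M}\le\Gamma\det G. \tag{6}$$

Adding a pair of unmatched indices $i,j$ to $M$ shows that $1+\|z_i-z_j\|_*^2\le\Gamma$. Fix two unmatched indices $i_1,i_2$, and put $\bar z=(z_{i_1}+z_{i_2})/2$ and $f_0=z_{i_1}-z_{i_2}$. Every unmatched $i$ then has $\|z_i-\bar z\|_*\le\sqrt\Gamma$.

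Now let $\{i,j\}\in M$, $f=z_i-z_j$ and $g=z_i+z_j-2\bar z$. Note that $\|f\|_*\le1$. Replace $\{i,j\}$ either by $\{i,i_1\},\{j,i_2\}$ or by $\{i,i_2\},\{j,i_1\}$. The resulting matrices are

$$H+\tfrac12(f\mp f_0)(f\mp f_0)',\qquad\text{where } H=G-ff'+\tfrac12gg'\succ0 .$$

The map $z\mapsto\det(H+zz'/2)$ is a convex quadratic. Averaging (6) over the two replacements gives

$$\Gamma\det G\ge\det\big(G-\tfrac12ff'+\tfrac12gg'\big)\ge\tfrac12\big(1+\tfrac12\|g\|_*^2\big)\det G .$$

Thus $\|g\|_*\le2\sqrt\Gamma$. The vectors $z_i-\bar z$ and $z_j-\bar z$ equal $(g\pm f)/2$, so their norms are at most $3\sqrt\Gamma/2$.

It follows that, for all $i,j\in I$ and all $\theta$,

$$(v_i-v_j)^2\le9\Gamma\big(\lambda\|\theta\|_2^2+\|\nabla_Mv\|_2^2\big).$$

Let $\lambda\to0$ along a sequence on which $M$ is constant. Then $v_i-v_{i_1}$ is a linear functional of $\nabla_Mv$ with norm at most $3\sqrt\Gamma$. Take its representing vector as row $i$ of $R$. ∎

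Fix a subspace $W\subset\mathbb R^n$. We use two definitions.

* A vector $w$ is *$(L,\psi)$-flat* on $M$ if at most $\psi n$ entries of $\nabla_Mw$ exceed $L$ in absolute value.
* A matching $M$ *controls* $I\subset\{1,\dots,n\}$ *with constant $K$* if there is a matrix $R$, of trace norm at most $Kn$, such that $w_I-R\nabla_Mw$ is constant for every $w\in W$.

**Lemma 3.** *Given $K,\eta>0$, there are $\psi,L,n_0>0$ with the following property. Suppose $n\ge n_0$ and $M$ controls $I$ with constant $K$. Then there is a family $\mathscr A$ of at most $e^{\eta n}$ subsets of $I$ such that every $w\in W$ that is $(1,\psi)$-flat on $M$ has a proxy $v\in\mathbb R^I$ satisfying:*

*(a) $|w_i-v_i|\le L$ for all but at most $\eta n$ indices in $I$;*

*(b) $\{i:v_i\in J\}\in\mathscr A$ whenever $J$ is an interval or the complement of an interval.*

*Proof.* By the singular value decomposition, $R=R_1+R_2$, where $R_1$ has rank at most $\psi n$ and $R_2$ has operator norm at most $K/\psi$. For a flat $w$ write $\nabla_Mw=f+g$, where $f$ has at most $\psi n$ nonzero entries and $\|g\|_\infty\le1$. Put $v=w_I-R_2g$. Since $\|R_2g\|_2^2\le K^2n/\psi^2$, part (a) holds with $L=K/(\psi\sqrt\eta)$.

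The vector $v$ is a constant plus $Rf+R_1g$. It therefore lies in a subspace that contains the constants, has dimension at most $2\psi n+1$, and depends on $w$ only through the support of $f$.

Write $B(t)=\sum_{i\le t}\binom ni$. A $t$-dimensional space of functions on at most $n$ points generates at most $B(t)$ sets of the form $\{v>0\}$ (Dudley 1978). Each set in (b) is a union or an intersection of two sets, each of this form or the complement of one. Hence we may take

$$|\mathscr A|\le8\,B(\psi n)\,B(2\psi n+1)^2.$$

This is at most $e^{\eta n}$ when $\psi$ is small and $n$ is large. ∎

**Proof of Theorem 1.** We first fix the constants, all of which depend only on $(\alpha,\delta)$. Put

$$K=26/\sqrt\delta,\qquad\zeta=\min(\alpha,\delta)/16,\qquad\eta_0=\zeta\alpha/64,$$

and let $(\psi_0,L_0)$ be given by Lemma 3 for $(K,\eta_0)$. Put

$$\nu=\min(\eta_0,\psi_0/4),\qquad\eta_1=\nu^2\zeta^2/300,$$

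and let $(\psi_1,L_1)$ be given by Lemma 3 for $(K,\eta_1)$. Finally put $\psi=\min(\psi_1,\eta_1)$. Take $n$ large and write $s=\lfloor\zeta n\rfloor$.

The construction keeps a reserve of unmatched rows and forces flat vectors to be nearly constant on it. It then ties a random sample of the other rows to the reserve.

*Step 1: an initial matching.* Apply Lemma 2 to $W$ with $m=\lceil(1-\delta)n/2\rceil$, so that $\Gamma\le1/\delta$. This gives a matching $M_0$ and a matrix $R$ with Frobenius norm $\|R\|_F\le3\sqrt{n/\delta}$. The trace norm is at most $\sqrt n\|R\|_F$, so $M_0$ controls $\{1,\dots,n\}$ with constant $K$. Let $\mathscr A_0$ be the family from Lemma 3 for $\eta_0$. The set $U$ of unmatched rows has $|U|\ge\delta n-2\ge8s$.

*Step 2: break a random set of pairs.* Put each pair of $M_0$ into a set $S$ independently with probability $\zeta$, and let $E$ be the set of rows covered by $S$. With probability tending to one, $|S|\le s$.

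A set $B$ with $|B\setminus U|\ge\alpha n/2$ meets at least $\alpha n/4$ pairs of $M_0$. By Chernoff's bound it meets at least $\zeta\alpha n/8=8\eta_0n$ pairs of $S$, except with probability $e^{-2\eta_0n}$. By a union bound we can fix $S$ with $|S|\le s$ such that

$$B\in\mathscr A_0,\quad|B\setminus U|\ge\alpha n/2\quad\Longrightarrow\quad|B\cap E|\ge8\eta_0n. \tag{7}$$

*Step 3: restore control of the reserve.* Restrict $R$ to the rows in $U$, and split its columns into $R^S$ and $R^-$ according to $S$ and $M_0\setminus S$. The column space of $R^S$ has dimension at most $s$. Apply Lemma 2 to it with $p=s$ and $m=2s$. This gives a matching $M_1$ of $2s$ pairs in $U$ and a matrix $\tilde R$ with $\|\tilde R\|_F\le3\sqrt{2n}$.

The map $\mathrm{Id}-\tilde R\nabla_{M_1}$ sends the constants and the columns of $R^S$ to constants. Apply it to the constant vector $w_U-R^S\nabla_Sw-R^-\nabla_{M_0\setminus S}w$. We find that

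$$w_U-\tilde R\nabla_{M_1}w-(R^--\tilde R\nabla_{M_1}R^-)\nabla_{M_0\setminus S}w$$

is constant for every $w\in W$. The coefficient matrices have total trace norm at most

$$\sqrt n\|\tilde R\|_F+\sqrt n\|R^-\|_F+\sqrt2\|\tilde R\|_F\|R^-\|_F\le Kn .$$

Let $U_1$ be the set of rows of $U$ not used by $M_1$, so that $|U_1|\ge4s$. Then $(M_0\setminus S)\cup M_1$ controls $U_1$ with constant $K$. Let $\mathscr A_1$ be the family from Lemma 3 for $\eta_1$.

*Step 4: random pairs within the reserve.* Order $U_1$ uniformly at random and pair the first $2s$ rows consecutively. Call this matching $M_2$. Let $B_1,B_2\subset U_1$ be disjoint, with $|B_1|\ge\nu n$ and $|B_2|\ge|U_1|/2$. The expected number of pairs joining them is at least $s|B_1|/|U_1|\ge\nu\zeta n/2$.

A transposition of the ordering changes this number by at most two. By Azuma's inequality it is below $\nu\zeta n/4$ with probability at most $\exp(-\nu^2\zeta^2n/128)$. There are at most $e^{2\eta_1n}$ choices of $B_1,B_2\in\mathscr A_1$. We can therefore fix $M_2$ so that

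$$\text{every such }B_1,B_2\in\mathscr A_1\text{ are joined by at least }\nu\zeta n/4\text{ pairs of }M_2. \tag{8}$$

*Step 5: attach the broken pairs.* At least $2s\ge|E|$ rows of $U_1$ are still free. Let $M_3$ match each row of $E$ with one of them. Extend $(M_0\setminus S)\cup M_1\cup M_2\cup M_3$ arbitrarily to a matching $M$ with $\lfloor n/2\rfloor$ pairs.

*Step 6: flat vectors are nearly constant.* Let $w\in W$ be $(1,\psi)$-flat on $M$. By Step 3 and Lemma 3, it has a proxy $v$ on $U_1$. Let $c$ be a median of $v$.

Suppose that $\{v>c+2L_1+1\}$ had at least $\nu n$ elements. Apply (8) to this set and $\{v\le c\}$. After discarding pairs that contain an exceptional index of the proxy, at least $(\nu\zeta/4-\eta_1)n>\psi n$ pairs have a $w$-difference larger than one. This contradicts flatness. The same argument applies below $c$. Hence

$$|w_i-c|\le3L_1+1\quad\text{for all but at most }(2\nu+\eta_1)n\text{ rows of }U_1.$$

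Put $L_2=3L_1+2$. Flatness on $M_3$ now gives $|w_i-c|\le L_2$ for all but at most $3\nu n$ rows of $E$. It follows that $w$ is $(2L_2,4\nu)$-flat on the original matching $M_0$.

Since $4\nu\le\psi_0$, the vector $w/(2L_2)$ has a proxy associated with $\mathscr A_0$. Multiply that proxy by $2L_2$ and call the result $v^*$. With $L_3=2L_2L_0$, we have $|w_i-v_i^*|\le L_3$ outside at most $\eta_0n$ rows. The set

$$B=\{i:|v_i^*-c|>L_2+L_3\}$$

belongs to $\mathscr A_0$ and satisfies $|B\cap E|\le(3\nu+\eta_0)n<8\eta_0n$. By (7), $|B\setminus U|<\alpha n/2$.

Put $L=L_2+2L_3$, and count the rows with $|w_i-c|>L$. There are at most $(\alpha/2+\eta_0)n$ outside $U$, at most $4s\le\alpha n/4$ in $U\setminus U_1$, and at most $3\nu n$ in $U_1$. The total is less than $\alpha n$.

Finally, let $w$ satisfy the hypothesis of the theorem. By what we have just shown, $2Lw/\alpha$ is not $(1,\psi)$-flat on $M$. The conclusion follows with $\rho=\min\{\psi,\alpha/(2L)\}$. ∎

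**Proof of Theorem 2.** In both settings, every $A\theta$ with $\theta_j=1$ has at least $\rho n\ge11k$ entries of absolute value at least $\rho$. In setting (a) this is $(I_1)$, and in setting (b) it follows from $(I_1)$ and Theorem 1. For large $n$ we also have $22k\le m\le n$ and $k\ge\rho n/100$.

The law of $\xi$ is invariant under sign changes. In setting (b) this holds because exchanging the two errors in a pair changes the sign of their difference.

Lemma 1(c) with $h=\sqrt{nt}$ gives (i), and Lemma 1(b) gives (iii). Lemma 1(a) gives the first part of (ii) with $C=4\cdot10^4\rho^{-3}$. For the second part, Hoeffding's inequality shows that at most $k$ of the $|e_i|$ exceed $b$, except with probability $\exp\{-2n(\rho/200)^2\}$. On that event at most $k$ of the $|\xi_i|$ exceed $2b$. ∎

**Proof of Corollary 1.** Separated columns are linearly independent, so $d\le n$. Apply Theorem 2(i) with $t=2\log n$. With probability at least $1-4/n$, we have $|T_j-\beta_{0j}|\le\hat s_j\sqrt{2\log n/n}$ for all $j$. On this event no null covariate is selected, and every covariate with $|\beta_{0j}|>2\hat s_j\sqrt{2\log n/n}$ is selected. Theorem 2(ii) bounds all the $\hat s_j$ simultaneously. ∎

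**Proof of Theorem 3.** *Step 1: exact confounding.* Choose $n_3\in[8\alpha_\kappa n,\,8\alpha_\kappa n+2]$ with the same parity as $n$. Divide the rows into $n_3$ triples and $n_2=(n-3n_3)/2\ge n/8-3$ pairs. Give each pair the contrast $(1,-1)$ and each triple the contrast $(-1,2,-1)$.

Let $Z$ be the orthogonal complement of these contrasts. It contains $\mathbf 1$, and its dimension is $d=(n+n_3)/2$, which is at most $\kappa n$ for large $n$. Choose $Z_0$ so that the columns of $(\mathbf 1,Z_0)$ form a basis of $Z$. Let $x$ be the indicator of the middle rows of the triples, and put $b=2c\log2/\pi$.

Let $e^\vartheta$ have i.i.d. entries with law $F_\vartheta$. If $\sum_if_i=0$, then (3) gives

$$E\exp(\mathrm itf'e^\vartheta)=\exp\Big\{-\tfrac12\sigma^2t^2\|f\|_2^2-c|t|\,\|f\|_1-\mathrm it\,\frac{2c\vartheta}\pi\sum_if_i\log|f_i|\Big\}.$$

For a pair contrast, both $\sum f_i\log|f_i|$ and $f'x$ vanish. For a triple contrast they equal $2\log2$ and $2$, respectively. In either case the law of $f'(\vartheta bx+e^\vartheta)$ does not depend on $\vartheta$. Different blocks are independent. Hence the projections of $e^0$ and $bx+e^1$ on $Z^\perp$ have the same law.

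*Step 2: the prior.* Couple $e^0$ and $e^1$ so that these projections are equal. Then $bx+e^1-e^0=(\mathbf 1,Z_0)\Delta$ for a random $\Delta\in\mathbb R^d$. Let $(\mu,g)\sim N(0,r^2I_d)$ be independent of the errors, and put

$$Y_\vartheta=\vartheta bx+\mu\mathbf 1+Z_0g+e^\vartheta.$$

Conditioning on the errors shows that the total variation distance between $Y_0$ and $Y_1$ is at most $E\min(1,\|\Delta\|_2/r)$. Fix $r$ so that this is below $\eta/3$.

*Step 3: separating all columns.* Let $\mathscr L$ be the space of $n\times(d-1)$ matrices whose columns are combinations of the pair contrasts. We claim that, for almost every $G\in\mathscr L$, the matrix $(\mathbf 1,x,Z_0+G)$ keeps full column rank after deletion of any set $S$ of at most $\alpha n$ rows. Minors are polynomials in $G$, so it suffices to find one such $G$ for each $S$.

Call a block intact if it does not meet $S$. Let $V$ be the space of vectors $g$ for which some $\mu\mathbf 1+Z_0g$ vanishes on all intact blocks. The space $Z$ is a direct sum over the blocks of spaces of dimension at most two, so $\dim V\le2|S|$. Since $\alpha\le1/32$, there are at least $2|S|$ intact pairs for large $n$. We can thus choose $G$ to be injective on $V$, with range in the span of the intact pair contrasts.

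Suppose that $\mu\mathbf 1+tx+(Z_0+G)g$ vanishes outside $S$. Since $n_3>|S|$, there is an intact triple, and its contrast gives $t=0$. The intact pair contrasts give $Gg=0$. Hence $g\in V$, so $g=0$ and $\mu=0$. This proves the claim.

The errors have densities, and translation is continuous in $L^1$. Therefore $Y_\vartheta+Gg$ converges to $Y_\vartheta$ in total variation as $G\to0$. Fix $G$ as in the claim, so small that $Y_0+Gg$ and $Y_1+Gg$ are within $2\eta/3$. For $\Lambda>0$ set

$$X=(x,\ \Lambda(Z_0+G)).$$

If $\beta_1=1$, each triple contrast of $\mu\mathbf 1+X\beta$ equals $2$. Each triple then has an entry of absolute value at least $1/2$, so the first column is $\alpha$-separated.

Consider any other column and any $S$ with $|S|\le\alpha n$. Outside $S$, its sup-norm distance from the span of $\mathbf 1$ and the remaining columns is $\Lambda$ times a positive number. For large $\Lambda$ all these distances exceed $\alpha$, and then $X\in\mathscr X_n(\kappa,\alpha)$.

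Take $(\beta_{02},\dots,\beta_{0d})'=2\cdot\mathbf 1+g/\Lambda$. The response is $Y_\vartheta+Gg$ plus a fixed vector that does not depend on $\vartheta$. As $\Lambda\to\infty$, the prior probability of $\{\min_{j\ge2}\beta_{0j}\ge1\}$ tends to one. For large $\Lambda$, conditioning on this event adds at most $\eta/3$ to the distance. ∎

**Proof of Theorem 4.** *Upper bounds.* If $\epsilon_0\le\rho/400$, each class in the table has a common $b$ with $P(|e_1|>b)\le\rho/200$. Theorem 2(i) and (ii) then give all the entries $n^{-1/2}$. We use setting (a) for the symmetric classes, and setting (b) with $\delta=1/2-\kappa$ for the others.

A sample from $\mathscr G_\epsilon$ is a normal sample in which a binomial number of responses has been replaced. With probability at least $0.95$ this number is at most $20\epsilon n$, which is at most $k$ when $\epsilon_0$ is small. Theorem 2 in setting (a), including part (iii), gives the bound $\epsilon+n^{-1/2}$.

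The least squares error is $v'e$, where $v'\mathbf 1=0$ and, by separation, $\|v\|_2^2\le1/(\alpha^3n)$. For independent centered variables and $1\le q\le2$, we have $E|\sum Y_i|^q\le2\sum E|Y_i|^q$ (von Bahr and Esseen 1965). On $\mathscr M_q$ this gives

$$E|v'e|^q\le2^{q+1}n^{1-q/2}\|v\|_2^q=O(n^{1-q}),$$

and Markov's inequality gives the remaining upper bound.

*Lower bounds.* Suppose that two mixtures over the nuisance parameters have values of $\beta_{01}$ that differ by $b$, and have total variation distance less than $1/2$. Then $r_n\ge b/2$. Every class contains $N(0,1)$, so the design with one nearly balanced $\pm1$ column gives $r_n\gtrsim n^{-1/2}$.

Now let $\kappa>1/2$. There is a constant $K$ with $P(|S_\vartheta|>t)\le K/t$ for all $t>0$ and both values of $\vartheta$ (Samorodnitsky and Taqqu 1994, Chap. 1).

For $\mathscr G_\epsilon$ with $\epsilon>0$, take $\sigma=1$ and $c=\epsilon/(2K)$. Put $Y=cS_\vartheta$, $B=\{|Y|\le1\}$ and $\bar Y=E(Y\mid B)$. Then $P(B)\ge1-Kc$ and $E(Y^2;B)\le2Kc$. Let $\phi$ be the standard normal density. By Jensen's inequality, the density of $N+Y-\bar Y$ at $t$ is at least

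$$P(B)\phi(t)\,E\big[e^{t(Y-\bar Y)-(Y-\bar Y)^2/2}\mid B\big]\ge P(B)\phi(t)\,e^{-\operatorname{Var}(Y\mid B)/2}\ge(1-\epsilon)\phi(t).$$

Thus each $F_\vartheta$ is a translate of a member of $\mathscr G_\epsilon$. The translation is absorbed by $\mu$, and Theorem 3 gives $r_n(\mathscr G_\epsilon)\gtrsim\epsilon$.

For $\mathscr M_q$, take $\sigma=0$ and replace $cS_\vartheta$ by $cS_\vartheta1\{|S_\vartheta|\le20Kn\}$. This changes each law of $y$ by at most $1/20$ in total variation. The $q$th absolute moment becomes at most $c^qKq(20Kn)^{q-1}/(q-1)$. This is at most one when $c$ is a small multiple of $n^{-(1-1/q)}$. Theorem 3 with $\eta=1/4$ completes the proof. ∎

**Proof of Proposition 1.** We first show that, in both settings,

$$\|A\theta\|_1\ge\gamma_1\sqrt m\|A\theta\|_2\ \text{ for all }\theta,\qquad v:=[(A'A)^{-1}]_{jj}^{1/2}\le v_j/\gamma_1, \tag{9}$$

where $\gamma_1>0$ depends only on $(\gamma,\delta)$. In setting (a) take $\gamma_1=\gamma$, which is at most one.

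In setting (b), let $w=X\beta$ be scaled so that $\|w-\bar w\mathbf 1\|_2=\sqrt n$, where $\bar w$ is the mean of its entries. For any $c$, the vector $z=w-c\mathbf 1$ has $\|z\|_2\ge\sqrt n$. By $(I_4)$ and the Cauchy–Schwarz inequality, at least $\gamma^2n/4$ of its entries satisfy $|z_i|\ge\gamma\|z\|_2/(2\sqrt n)\ge\gamma^2/4$. Theorem 1 gives

$$\|\nabla_Mw\|_1\ge\rho^2\sqrt n\,\|w-\bar w\mathbf 1\|_2 .$$

We also have $\|\nabla_Mw\|_2\le\sqrt2\|w-\bar w\mathbf 1\|_2$, $\|\nabla_Mw\|_1\le\sqrt m\|\nabla_Mw\|_2$ and $m\le n/2$. Together these give (9) with $\gamma_1=\rho^2$.

Take $\lambda=\gamma_1\sqrt m/(4v)$, $c=\gamma_1^2/64$ and $b=|\xi|_{(m-\lfloor cm\rfloor)}$. By equivariance we may assume $u=\xi$. Condition on the absolute values of $\xi$, and let $S=\{i:|\xi_i|>b\}$, so that $|S|\le cm$. For $w=A\theta$ we have $|\theta_j|\le v\|w\|_2$, and hence

$$\|\xi-w\|_1-\|\xi\|_1\pm\lambda\theta_j\ge\|w\|_1-2\|w_S\|_1-2bm-\lambda v\|w\|_2\ge\tfrac12\gamma_1\sqrt m\|w\|_2-2bm.$$

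Both minimizations may therefore be restricted to $\|w\|_2\le r:=4b\sqrt m/\gamma_1$.

For fixed $w$, the term $|\xi_i-w_i|$ is an affine function of the sign of $\xi_i$, with slope at most $|w_i|$ in absolute value. Thus $Q_+$ is the restriction to $\{-1,1\}^m$ of a concave $r$-Lipschitz function. Such a function is within $4r\sqrt t$ of its median with probability at least $1-4e^{-t}$ (Talagrand 1995). Since $Q_-(\xi)=Q_+(-\xi)$, the same is true of $Q_-$ with the same median. With probability at least $1-8e^{-t}$, therefore,

$$|\tilde T_j-\beta_{0j}|\le\frac{4r\sqrt t}\lambda=\frac{64\,bv\sqrt t}{\gamma_1^2}\le\frac{64\,bv_j\sqrt t}{\gamma_1^3}.\qquad∎$$
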